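# One linear inequality lowers the dominance threshold of the conditional-mean iteration for truncated normals to order 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a truncated normal distribution can be approximated by running the Gibbs sampler with every draw replaced by the corresponding conditional mean. Koutroumbas, Themelis and Rontogiannis proved that, on a one-sided box, this scheme converges to a unique fixed point whenever the dominance ratio $\alpha$ of $\Sigma^{-1}$ is below $1$. We determine, up to absolute constants, how much of this result survives under linear inequality constraints. Over all regions of $\mathbb R^n$ formed by a box and one inequality, the critical ratio is of order $n^{-1/2}$ for uniqueness of the fixed point, and of order $n^{-1}$ for convergence to it from every interior point. In particular, for large $n$ there is a half-space example with $\Sigma^{-1}=I+O(1/n)$ in which the fixed point is unique, yet the scheme fails to converge from almost every starting point. With two inequalities and large $n$, uniqueness can fail even for $\Sigma=I$.

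## 1. Introduction

Constrained regression and Bayesian inference often call for the mean of a normal distribution $\mathcal N(\mu,\Sigma)$ restricted to a region $R\subset\mathbb R^n$. The region is frequently a box. It is also common to have a further linear inequality, as when $n$ nonnegative proportions must sum to at most one.

The available methods fall into three groups. Moment formulas reduce the problem to multivariate normal integrals [1], [2]. Deterministic approximations, such as expectation propagation [3], avoid these integrals. The Gibbs sampler of Robert [4] draws successively from the one-dimensional conditionals, and it applies to a general convex region.

Koutroumbas, Themelis and Rontogiannis [5], extending [6], derived a deterministic scheme from this sampler by replacing each draw with its mean. With $Q=\Sigma^{-1}$, define the *dominance ratio*
$$\alpha=\max_i\sum_{j\ne i}|Q_{ij}|/Q_{ii}.$$
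Their theorem concerns boxes truncated on one side in each coordinate. It states that the scheme converges geometrically to a unique fixed point if $\alpha<1$. The scheme makes sense on every convex region, as the sampler does, so one may ask how far the theorem extends.

Two lines of work are close to this question. On a box, the scheme is the recursion for the means in coordinate ascent variational inference (see, e.g., [7]). The convergence of that algorithm for log-concave targets is analysed in [8]–[10], but the identification is lost when $R$ is not a box. In imaging, the same idea is called iterated conditional expectation, and convergence is known for total variation denoising [11], [12]. We know of no earlier convergence theorem or counterexample for normal distributions truncated by general linear inequalities.

We obtain the following worst-case picture for large $n$. The middle row consists of matching upper and lower bounds on the critical value of $\alpha$.

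| Region | Unique fixed point | Convergence to it from every interior point |
|---|---|---|
| One-sided box [5] | $\alpha<1$ suffices | $\alpha<1$ suffices |
| Box and one inequality | threshold $\Theta(n^{-1/2})$ | threshold $\Theta(n^{-1})$ |
| Two inequalities | can fail for $\Sigma=I$ | can fail for $\Sigma=I$ |

Thus no dominance condition that is independent of the dimension extends the theorem of [5] to a single arbitrary inequality. The positive results allow any $\mu$, any box and any inequality, so they include the simplex.

Our Lyapunov function is a perturbation of the pseudo-potential used for aggregative games [13]. The divergent example exploits the weakly damped rotating modes of Gauss–Seidel sweeps on matrices close to the all-ones matrix. These modes are known from the worst-case analysis of cyclic coordinate descent [14].

Section 2 collects one-dimensional facts, and Section 3 describes the scheme. The convergence theorem is proved in Section 4 and the counterexamples are given in Section 5. Section 6 contains concluding remarks.

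## 2. Preliminaries and previous work

We write $|\cdot|$ for the Euclidean norm, and $C$ for absolute constants that may change from line to line.

Under $\mathcal N(\mu,\Sigma)$, the law of $x_i$ given the other coordinates is normal, with variance $1/Q_{ii}$ and mean
$$\mu_i^*(x)=\mu_i-Q_{ii}^{-1}\sum_{j\neq i}Q_{ij}(x_j-\mu_j).$$
The sampler of [4] draws from this law restricted to the interval $I_i(x)$ of values of $x_i$ that keep $x$ in $R$.

Let $M(\nu,\ell,h)$, $v$ and $\varphi$ be the mean, variance and density of $\mathcal N(\nu,1)$ restricted to $[\ell,h]$, where $-\infty\le\ell<h\le\infty$. Differentiation gives
$$\partial_\nu M=v,\qquad \rho:=\partial_\ell M=(M-\ell)\varphi(\ell),\qquad \rho':=\partial_hM=(h-M)\varphi(h).$$
Here $\rho$ or $\rho'$ is zero if the corresponding endpoint is infinite. Since $M$ commutes with translations,
$$v+\rho+\rho'=1. \tag{1}$$
Moreover, $\nu\mapsto M$ is an increasing bijection from $\mathbb R$ onto $(\ell,h)$.

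The proof in [5] rests on the bound $0\le\partial_\nu M\le1$. We also need to compare the effect of moving $\nu$ with that of moving an endpoint.

**Proposition 1.** *If $\ell$ is finite and $r=M-\ell$, then*
$$v\le r^2,\qquad r^2\rho\le6v,\qquad r^2-v\le5r^2(1-\rho)^{3/4}.$$

The proof is deferred to the Appendix.

## 3. The scheme under a linear inequality

**Definition 1.** Let $R$ be closed and convex, with nonempty interior. For an interior point $x$, let $T_i(x)$ be the mean of $\mathcal N(\mu_i^*(x),1/Q_{ii})$ restricted to $I_i(x)$. An *update* replaces $x_i$ by $T_i(x)$. A *sweep* $S$ updates the coordinates $1,\dots,n$ in this order. A *fixed point* is an interior point with $T_i(x)=x_i$ for all $i$.

Updates preserve the interior of $R$. On a one-sided box, the iteration of $S$ is the scheme of [5].

In this section and the next, $R$ is the intersection of a box, whose endpoints may be infinite, with one half-space. The scheme commutes with the change of variables $z_i=\pm\sqrt{Q_{ii}}\,(x_i-\mu_i)$. Choosing the signs suitably, we may assume that
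$$R=\{z:\ a_i\le z_i\le b_i\ \forall i,\ \ s(z)\ge0\},\qquad s(z)=c^Tz-\beta,\qquad c_i\ge0 .$$
We call $s$ the *slack*. By rescaling $(c,\beta)$, we can give slack $1$ to any chosen interior point.

In these variables the precision matrix is $I-P$, where $P$ is symmetric with zero diagonal. The $i$-th untruncated conditional is $\mathcal N((Pz)_i,1)$. The matrix $(|P_{ij}|)$ is symmetric and similar to a nonnegative matrix with row sums at most $\alpha$. Hence $P$ and its strictly lower and upper triangular parts, $L$ and $U=L^T$, all have spectral norm at most $\alpha$.

The next proposition describes an update through the slack that it leaves. It shows that the inequality acts almost like an addition of $c_i/s$ to the conditional mean.

**Proposition 2.** *There are locally Lipschitz functions $Z_i:\mathbb R\times(0,\infty)\to(a_i,b_i)$ with the following properties.*

*(a) An interior point $z$ satisfies $T_i(z)=z_i$ if and only if $z_i=Z_i((Pz)_i,1/s(z))$.*

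*(b) There are functions $\lambda_i,\kappa_i$ such that $dZ_i=\lambda_i\,d\nu+c_i\kappa_i\,dp$ almost everywhere on every line segment. They satisfy $0\le\lambda_i\le1$, $0\le\kappa_i\le6$ and*
$$c_i|\kappa_i-\lambda_i|\le\frac{11}p,\qquad \int_0^\infty c_i|\kappa_i-\lambda_i|\,dp\le33. \tag{2}$$

*(c) $Z_i(\nu,p)\ge M(\nu,a_i,b_i)$. If $c_i>0$, then $Z_i(\nu,p)\to b_i$ as $p\to\infty$.*

*Proof.* We drop the index $i$. If $c=0$, take $Z=M(\nu,a,b)$ and $\kappa=\lambda=v$.

Otherwise put $r=1/(cp)$. For $p=1/s(z)$, the equation $T_i(z)=z_i$ has the scalar form
$$z=M(\nu,\max\{a,z-r\},b).$$
The function $\ell\mapsto M(\nu,\ell,b)-\ell$ has derivative $\rho-1<0$ and maps $(-\infty,b)$ onto $(0,\infty)$. Let $\ell(\nu,r)$ be its inverse. Considering separately the cases $\ell(\nu,r)\ge a$ and $\ell(\nu,r)<a$, we find that the equation has the unique solution
$$Z=\max\{Z^0,Z^1\},\qquad Z^0=M(\nu,a,b),\qquad Z^1=M(\nu,\ell(\nu,r),b).$$
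This proves (a) and (c).

Both branches are smooth, so it suffices to check (b) for a branch that attains the maximum. We show that
$$|\kappa-\lambda|\le11\min\{1,r^{3/2}\},$$
which implies (2).

For $Z^0$ we have $\lambda=v$ and $\kappa=0$. When this branch attains the maximum, $Z^0-a\le r$, so $v\le\min\{1,r^2\}$ by Proposition 1.

For $Z^1$, differentiation of $z=M(\nu,z-r,b)$ gives
$$\lambda=\frac v{1-\rho},\qquad\kappa=\frac{r^2\rho}{1-\rho}. \tag{3}$$
By (1) and Proposition 1, $\lambda\le1$ and $\kappa\le6\lambda$. This settles the case $r\ge1$.

For $r<1$, put $\delta=1-\rho$. Then $\kappa-\lambda=(r^2-v)/\delta-r^2$, so
$$-r^2\le\kappa-\lambda\le5r^2\delta^{-1/4}.$$
If $\delta^{3/4}>1/10$, the right side is at most $11r^2$. Otherwise Proposition 1 gives $\delta\ge v\ge r^2/2$, and the right side is at most $6r^{3/2}$. Q.E.D.

Since $T_i$ does not depend on $z_i$, the equation in (a) holds immediately after every update of coordinate $i$.

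## 4. Convergence issues

Throughout this section $\alpha\le10^{-3}$. For each $p>0$, the system
$$z_i=Z_i((Pz)_i,p),\qquad i=1,\dots,n,$$
is a Euclidean contraction. It has a unique solution $z(p)$, which is continuous in $p$. By Proposition 2(a), the fixed points of the scheme correspond bijectively to the zeros of
$$F(p)=s(z(p))-1/p .$$

We first prove a comparison inequality. It yields existence and uniqueness of the fixed point, and then an error bound. Convergence will follow by combining this error bound with a Lyapunov inequality.

**Proposition 3.** *Let $z^\circ=z(1)$, and suppose that $z_i=Z_i((Pz)_i+d_i,p_i)$ for all $i$. Suppose also that $1/4\le(p_i-1)/q\le4$ for all $i$ and some $q\neq0$. Put $\Lambda=\max_i|\log p_i|$. Then there is a vector $g$, with $g_i=0$ whenever $c_i=0$, such that $|z-z^\circ|\le2(|g|+|d|)$ and*
$$q\,c^T(z-z^\circ)\ \ge\ \frac{|q|}{32}\sum_ic_i|g_i|-C\left(\alpha^2n\Lambda^2+\sqrt n\,\Lambda|d|+|d|^2\right).$$

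*Proof.* Put $y=P(z-z^\circ)+d$. Integrate $dZ_i$ along the segment from $((Pz^\circ)_i,1)$ to $((Pz)_i+d_i,p_i)$, and denote averages over this segment by bars. This gives
$$z_i-z_i^\circ=\bar\lambda_iy_i+g_i,\qquad g_i=c_i\bar\kappa_i(p_i-1).$$
Hence $|y|\le\alpha(|y|+|g|)+|d|$. It follows that $|y|\le2(\alpha|g|+|d|)$, which gives the first claim.

By (2),
$$c_i\bar\lambda_i(p_i-1)=g_i+e_i,\qquad |e_i|\le11\Lambda.$$
The sum $H=\sum_ic_i(p_i-1)g_i$ has nonnegative terms. It satisfies $H\ge|g|^2/6$ and $H\ge\frac{|q|}4\sum_ic_i|g_i|$. Therefore
$$
\begin{aligned}
q\,c^T(z-z^\circ)&=\sum_i\frac q{p_i-1}\Big[c_i(p_i-1)g_i+(g_i+e_i)y_i\Big]\\
&\ge\frac H4-8\big(|g|+11\sqrt n\,\Lambda\big)\big(\alpha|g|+|d|\big).
\end{aligned}
$$
Since $H/8\ge8\alpha|g|^2+|g|^2/100$, completing the square in $|g|$ bounds the last expression from below by
$$H/8-25\big(8|d|+88\alpha\sqrt n\,\Lambda\big)^2-88\sqrt n\,\Lambda|d|.$$
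Q.E.D.

**Proposition 4.** *We have $F(p)\to-\infty$ as $p\to0$, and $F(p)>0$ for some arbitrarily large $p$. In particular, a fixed point exists. There is an absolute constant $\gamma_0>0$ such that it is unique if $\alpha\sqrt n\le\gamma_0$.*

*Proof.* For $p\le1$ we have $M(0,a_i,b_i)\le Z_i(0,p)\le Z_i(0,1)$. Hence $z(p)$ stays bounded as $p\to0$, which proves the first claim.

Suppose that $F(p)\le0$ for all large $p$. Then $c^Tz(p)$ is bounded above as $p\to\infty$. Apply Proposition 3 with $p_i=p$, $q=p-1$ and $d=0$, and divide by $p-1$. This shows that $g$ stays bounded, and hence so does $z(p)$.

By Proposition 2(c) and monotonicity in $\nu$, we get $z_i(p)\to b_i$ whenever $c_i>0$. These $b_i$ are therefore finite, and
$$s(z(p))\to\sum_{i:\,c_i>0}c_ib_i-\beta.$$
The limit is positive because $R$ has an interior point. This contradicts $s(z(p))\le1/p$.

For uniqueness, give slack $1$ to one fixed point, so that it equals $z^\circ$. Any other fixed point is $z(p)$ for some $p\ne1$, and it satisfies
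$$(p-1)\,c^T(z(p)-z^\circ)=-(p-1)^2/p\le-\log^2p. \tag{4}$$
Proposition 3 then gives $1\le C\alpha^2n$, which is false if $\gamma_0$ is small. Q.E.D.

We now translate a fixed point to the origin and give it slack $1$. The translation shifts the first argument and the value of each $Z_i$, so Propositions 2(a), 2(b) and 3 are unaffected. From now on
$$Z_i(0,1)=0,\qquad s(z)=1+c^Tz.$$

Let $z^k$ be the iterate after $k$ sweeps, started from an interior point. Let $s_i^k$ be the slack after the $i$-th update of sweep $k$, with $s_0^k=s(z^{k-1})$. Put
$$p_i^k=1/s_i^k,\qquad\Delta^k=z^k-z^{k-1},\qquad\nu^k=Lz^k+Uz^{k-1}=Pz^k-U\Delta^k .$$
Then
$$z_i^k=Z_i(\nu_i^k,p_i^k),\qquad c_i\Delta_i^k=s_i^k-s_{i-1}^k. \tag{5}$$
Finally, define
$$J(t)=t-1-\log t,\qquad E_k=\sum_iJ(s_{i-1}^k/s_i^k),\qquad\eta_k=\min\Big\{1,\max_i|\log p_i^k|\Big\}.$$

**Proposition 5.** *If $\alpha\sqrt n$ is below a suitable absolute constant, then*
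$$\eta_k\le C\big(\sqrt{nE_k}+|\Delta^k|\big).$$

*Proof.* We drop the index $k$. Put $\Lambda=\max_i|\log p_i|$ and $\Omega=\max_i|\log(p_i/p_n)|$. Since $J(t)\ge\frac13\min\{1,\log^2t\}$, the Cauchy–Schwarz inequality gives
$$\min\{1,\Omega\}\le\sqrt{3nE}.$$
If $\Omega>1/2$ or $|\log p_n|\le2\Omega$, then $\eta\le3\min\{1,\Omega\}$, and we are done.

In the remaining case $|\log p_n|\ge2\Lambda/3$. The identity $p-1=\log p\int_0^1p^t\,dt$ also shows that
$$\tfrac12e^{-1/2}\le\frac{p_i-1}{p_n-1}\le\tfrac32e^{1/2}.$$
We may therefore apply Proposition 3 with $z^\circ=0$, $q=p_n-1$ and $d=-U\Delta$. Since $c^Tz=1/p_n-1$, we obtain as in (4)
$$\tfrac49\Lambda^2\le C\big(\alpha^2n\Lambda^2+\alpha\sqrt n\,\Lambda|\Delta|+\alpha^2|\Delta|^2\big).$$
For small $\alpha\sqrt n$, this forces $\Lambda\le|\Delta|$. Q.E.D.

The Lyapunov function is built from
$$A_i(\nu)=\int_0^\nu Z_i(t,1)\,dt,\qquad B_i(\nu,p)=c_i\int_1^p\big[Z_i(\nu,p)-Z_i(\nu,u)\big]\,du .$$
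For $k\ge1$, let
$$V_k=\sum_i\big[B_i(\nu_i^k,p_i^k)-A_i(\nu_i^k)\big]+(z^k)^TUz^{k-1}+J(s_n^k).$$

**Proposition 6.** *We have*
$$V_k\ge|z^k|^2/48-|\Delta^k|^2/100.$$
*For $k\ge2$, writing $D_k=|\Delta^k|+|\Delta^{k-1}|$, we also have*
$$V_k-V_{k-1}\le-\frac{|\Delta^k|^2}{24}-E_k+2\alpha D_k^2+33\alpha\sqrt n\,\eta_kD_k .$$

*Proof.* We drop the index $i$ where possible. Since $0\le\partial_pZ\le6c$, for all $p,p'>0$ we have
$$c\int_{p'}^p\big[Z(\nu,u)-Z(\nu,p')\big]du\ge\tfrac1{12}\big[Z(\nu,p)-Z(\nu,p')\big]^2. \tag{6}$$
Also $|Z(\nu,1)|\le|\nu|$. For $z=Z(\nu,p)$, it follows that
$$B(\nu,p)\ge z^2/24-\nu^2/12,\qquad 0\le A(\nu)\le\nu^2/2.$$
The lower bound on $V_k$ now follows from $|\nu^k|\le\alpha(|z^k|+|\Delta^k|)$ and $\alpha\le10^{-3}$.

Next, let $z=Z(\nu,p)$ and $z'=Z(\nu',p')$ be the values of one coordinate in sweeps $k$ and $k-1$. Put $\Delta=z-z'$ and $\omega=\nu-\nu'$. By the definition of $B$,
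$$
\begin{aligned}
B(\nu,p)-B(\nu',p')=c(p-1)\Delta&-c\int_{p'}^p\big[Z(\nu',u)-z'\big]du\\
&-c\int_1^p\big[Z(\nu,u)-Z(\nu',u)\big]du .
\end{aligned}
$$
By (6) and $|z-Z(\nu',p)|\le|\omega|$, the first integral, including its factor $c$, is at least $\Delta^2/24-\omega^2/12$.

The second is $\int_{\nu'}^\nu\int_1^pc\lambda(t,u)\,du\,dt$. By (2), replacing $\lambda$ with $\kappa$ changes it by at most $33\eta_k|\omega|$. After this replacement it equals
$$\int_{\nu'}^\nu\big[Z(t,p)-Z(t,1)\big]dt\ \ge\ \omega z-\omega^2/2-A(\nu)+A(\nu').$$
Thus the increase of $B-A$ is at most
$$c(p-1)\Delta-\omega z-\Delta^2/24+\omega^2+33\eta_k|\omega|. \tag{7}$$

We sum (7) over the coordinates. The vector of the $\omega$'s is $\omega^k=L\Delta^k+U\Delta^{k-1}$, so $|\omega^k|\le\alpha D_k$.

The identity $(1/s-1)(s-s')=J(s')-J(s)-J(s'/s)$, together with (5), gives
$$\sum_ic_i(p_i^k-1)\Delta_i^k=J(s_n^{k-1})-J(s_n^k)-E_k .$$
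Since $L=U^T$, direct expansion gives
$$(z^k)^T\omega^k=(z^k)^TUz^{k-1}-(z^{k-1})^TUz^{k-2}+(\Delta^k)^TU(\Delta^k+\Delta^{k-1}).$$
The last term is at most $\alpha D_k^2$ in absolute value. Substituting these two identities proves the claim. Q.E.D.

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. Let $R\subset\mathbb R^n$ be the intersection of a box and a half-space, with nonempty interior, and let $\mu$ be arbitrary.*

*(i) If $\alpha\le\gamma/\sqrt n$, the scheme has exactly one fixed point.*

*(ii) If $\alpha\le\gamma/n$, the scheme converges to it geometrically from every interior starting point.*

*Proof.* Part (i) is Proposition 4.

For (ii), insert Proposition 5 into Proposition 6. This gives
$$V_k-V_{k-1}\le-|\Delta^k|^2/24-E_k+C\alpha n\big(E_k+|\Delta^k|^2+|\Delta^{k-1}|^2\big).$$
Choose $\gamma$ so small that $C\alpha n\le1/100$, and set $W_k=V_k+|\Delta^k|^2/100$. Then
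$$W_k\ge|z^k|^2/48,\qquad W_k\le W_{k-1}-\big(|\Delta^k|^2+E_k\big)/50. \tag{8}$$
Hence $\Delta^k\to0$ and $E_k\to0$. By Proposition 5, $\eta_k\to0$ as well.

Once $\eta_k<1$, we have
$$|p_i^k-1|\le2\eta_k,\qquad J(s_n^k)\le\eta_k^2,\qquad B_i(\nu_i^k,p_i^k)\le3c_i^2(p_i^k-1)^2.$$
Moreover, (5) gives $|z^k|\le\alpha(|z^k|+|\Delta^k|)+12|c|\eta_k$. Using Proposition 5 again, we get
$$W_k\le K\big(|\Delta^k|^2+E_k\big),$$
where $K$ depends only on $n$ and $c$. By (8), $W_k$ tends to zero geometrically, and so does $z^k$. Q.E.D.

## 5. Assessment of the conditions

We now show that neither order of magnitude in Theorem 1 can be improved, and that a second inequality cannot be admitted.

Given $R$ and $Q$, every interior point $x$ is a fixed point for exactly one $\mu$. Indeed, $M$ is bijective in $\nu$, and the vector $\mu^*(x)$ is an invertible affine function of $\mu$. In the next two proofs we choose $\mu$ so that the origin is a fixed point.

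**Theorem 2.** *There is an absolute constant $\Gamma$ such that, for every sufficiently large $n$, there is a normal distribution truncated to a half-space of $\mathbb R^n$ with the following properties.*

*(i) The matrix $Q$ has unit diagonal and at most one nonzero off-diagonal entry per row, and $\alpha\le\Gamma/n$.*

*(ii) The scheme has exactly one fixed point.*

*(iii) For Lebesgue-almost every starting point in the half-space, the iterates do not converge.*

*Proof.* We may assume that $n$ is even, since otherwise we can append an independent, untruncated coordinate.

*(a) The example.* Let $R=\{z:1+c^Tz\ge0\}$, where $c_i=c_1>0$ for odd $i$ and $c_i=c_2>0$ for even $i$. Since there is no box, (1) and (3) give $\lambda=1$, and $\kappa$ is a positive function of $r$ alone. This function tends to $0$ as $r\to\infty$, because $\rho$ decays like a Gaussian tail.

We can therefore fix absolute constants $c_1,c_2$ for which the values $\kappa_j=\kappa(1/c_j)$ differ. Put
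$$\theta_j=c_j^2\kappa_j,\qquad\theta=\theta_1+\theta_2>0,\qquad\vartheta=c_1c_2(\kappa_2-\kappa_1)\ne0.$$

Let $m$ be an odd integer with $|m-n/4|\le1$. For odd $i$, set $P_{i,i+m}=P_{i+m,i}=\varepsilon$, with indices taken modulo $n$. All other entries of $P$ are zero. With $Q=I-P$, we have $\alpha=|\varepsilon|$.

*(b) Linearization.* Number the single updates consecutively by $t$, so that update $t$ acts on coordinate $t \bmod n$. In the linearization at the origin, let $y_t$ be the value written by update $t$. Let
$$\xi_t=\sum_{j=0}^{n-1}c_{t-j}y_{t-j}$$
be the resulting deviation of the slack from $1$. Proposition 2 gives
$$y_t=\varepsilon y_{t-n+m}-c_1\kappa_1\xi_t\quad(t\text{ odd}),\qquad y_t=\varepsilon y_{t-m}-c_2\kappa_2\xi_t\quad(t\text{ even}).$$

We look for a solution $y_t=Y_j\zeta^t$, $\xi_t=\Xi_j\zeta^t$, where $j\in\{1,2\}$ has the parity of $t$ and $\zeta^2\neq1$. For such sequences, the definition of $\xi_t$ is equivalent to $\xi_t-\xi_{t-1}=c_t(y_t-y_{t-n})$. The equations become
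$$\begin{pmatrix}1&-\varepsilon\zeta^{m-n}\\-\varepsilon\zeta^{-m}&1\end{pmatrix}Y=-\begin{pmatrix}c_1\kappa_1\Xi_1\\c_2\kappa_2\Xi_2\end{pmatrix},\qquad\begin{pmatrix}1&-\zeta^{-1}\\-\zeta^{-1}&1\end{pmatrix}\Xi=(1-\zeta^{-n})\begin{pmatrix}c_1Y_1\\c_2Y_2\end{pmatrix}.$$
They have a nonzero solution, necessarily with $Y\ne0$, when
$$
\begin{aligned}
&(1-\zeta^{-2})(1-\varepsilon^2\zeta^{-n})+(1-\zeta^{-n})^2\theta_1\theta_2\\
&\qquad+(1-\zeta^{-n})\Big[\theta+\varepsilon c_1c_2\zeta^{-1}\big(\kappa_2\zeta^{m-n}+\kappa_1\zeta^{-m}\big)\Big]=0 .
\end{aligned}\tag{9}
$$
In that case $\zeta^n$ is an eigenvalue of the Jacobian $S'(0)$.

*(c) An unstable root.* Put $\zeta=\exp((2\pi\mathrm i+\tau)/n)$, so that $\zeta^n=e^\tau$. Uniformly for $|\tau|\le8\pi/(\theta n)$, we have
$$1-\zeta^{-2}=\frac{4\pi\mathrm i}n+O(n^{-2}),\qquad1-\zeta^{-n}=\tau+O(n^{-2}),\qquad\zeta^m=\mathrm i+O(n^{-1}).$$
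For $|\varepsilon|\le n^{-1/2}$, the left side of (9) therefore equals
$$4\pi\mathrm i/n+(\theta+\mathrm i\varepsilon\vartheta)\tau+O(n^{-2}),$$
with an absolute implied constant.

By Rouché's theorem, for large $n$ there is a root within $C/n^2$ of $-4\pi\mathrm i/\big(n(\theta+\mathrm i\varepsilon\vartheta)\big)$. This root satisfies
$$\operatorname{Re}\tau\ge\frac{-4\pi\varepsilon\vartheta}{n(\theta^2+\varepsilon^2\vartheta^2)}-\frac C{n^2}.$$
Take $\varepsilon=-\Gamma\operatorname{sign}(\vartheta)/n$, with $\Gamma$ a large absolute constant. Then $\operatorname{Re}\tau>0$ for all large $n$, so $S'(0)$ has an eigenvalue of modulus greater than $1$.

*(d) Global behaviour.* For large $n$ we have $\Gamma/n\le\gamma/\sqrt n$, so the origin is the only fixed point by Theorem 1(i). The maps $T_i$ extend smoothly to all of $\mathbb R^n$, and an update always leaves a positive slack. Hence a convergent orbit must converge to the origin.

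Update $i$ induces a map $(z_j)_{j\ne i}\mapsto(z_j)_{j\ne i+1}$ of $\mathbb R^{n-1}$. Since $P_{i,i+1}=0$ for large $n$, its Jacobian determinant is
$$\pm\,\partial T_i/\partial z_{i+1}=\mp\,\rho\,c_{i+1}/c_i\ne0.$$
The sweep $S$ does not depend on $z_1$. It therefore induces a smooth map on $(z_2,\dots,z_n)$ whose Jacobian is everywhere nonsingular and has the eigenvalue $e^\tau$ at the origin.

We now use the following consequence of the stable manifold theorem [15, Theorem 2]. If a $C^1$ self-map of Euclidean space has everywhere nonsingular Jacobian, then the orbits converging to a fixed point with an eigenvalue of modulus greater than $1$ start in a null set. This proves (iii). Q.E.D.

The mean of a normal distribution truncated to a half-space has a closed form. The failure in Theorem 2 is thus due entirely to the scheme.

**Theorem 3.** *There is an absolute constant $\Gamma$ such that, for every sufficiently large $n$, some instance consisting of a box and one inequality has $\alpha\le\Gamma/\sqrt n$ and at least three fixed points.*

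*Proof.* Put $N=n-1$. In variables with unit conditional variances, take
$$R=\Big\{z:\ z_j\ge-1\ (j\ge2),\quad1+z_1+\tfrac12\sum_{j\ge2}z_j\ge0\Big\}.$$
Let $P_{1j}=P_{j1}=-\alpha/\sqrt N$ for $j\ge2$, with all other entries zero. In the variables $(z_1/\sqrt N,z_2,\dots,z_n)$, the precision matrix has $Q_{11}=N$, $Q_{jj}=1$ and $Q_{1j}=\alpha$. Its dominance ratio is $\alpha$.

At the origin, each coordinate $j\ge2$ is at distance $1$ from its own bound and at distance $2$ from the hyperplane. Nearby it therefore follows the branch $Z^0$. At the origin this branch has $\kappa=0$ and $\lambda=v_0$, an absolute constant in $(0,1)$. The first coordinate has $\lambda=1$ and $\kappa=\kappa_0$, a positive absolute constant.

Differentiating the equations for $z(p)$ at $p=1$ gives
$$z_j'=-v_0\alpha z_1'/\sqrt N,\qquad z_1'=\alpha^2v_0z_1'+\kappa_0.$$
Consequently,
$$F(1)=0,\qquad F'(1)=1+\kappa_0\,\frac{1-v_0\alpha\sqrt N/2}{1-\alpha^2v_0}.$$
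Choose $\alpha\sqrt N=(2/v_0)(2+1/\kappa_0)$. Then $F'(1)<0$. For large $n$ we have $\alpha\le10^{-3}$, and Proposition 4 supplies a further zero of $F$ on each side of $1$. Q.E.D.

**Theorem 4.** *For every sufficiently large $n$, there are an intersection $R$ of two half-spaces of $\mathbb R^n$ and a vector $\mu$ such that the scheme for $\mathcal N(\mu,I)$ truncated to $R$ has at least two fixed points.*

*Proof.* It suffices to treat one dimension $n=2N$, since untruncated coordinates can be appended. Let $R=\{s_1\ge0,\ s_2\ge0\}$, where
$$s_1=1+\sum_iz_i/r_i,\qquad s_2=1-\sum_iz_i/r_i'.$$
For $N$ coordinates, called type I, take $(r_i,r_i')=(t,2t)$. For the other $N$, called type II, take $(r_i,r_i')=(1,3)$. The constants $t>0$ and $N$ will be chosen below.

We have $I_i(z)=[z_i-r_is_1,\ z_i+r_i's_2]$. Let $\Phi(z)$ be the unique $\mu$ for which the interior point $z$ is fixed, so that
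$$M\big(\Phi_i(z),\,z_i-r_is_1,\,z_i+r_i's_2\big)=z_i .$$
The map $\Phi$ is smooth, and we must show that it is not injective. Implicit differentiation and (1) give
$$\frac{\partial\Phi_i}{\partial z_j}=\delta_{ij}+f_i^Te_j,\qquad e_j=\Big(\frac1{r_j},\frac1{r_j'}\Big)^T,\qquad f_i=\frac{(\rho_ir_i,\ \rho_i'r_i')^T}{v_i}.$$
Hence, at the origin,
$$\det\Phi'=\det\Big(I_2+\sum_ie_if_i^T\Big)=1+N\big(f_{\rm I}^Te_{\rm I}+f_{\rm II}^Te_{\rm II}\big)+N^2\det(e_{\rm I},e_{\rm II})\det(f_{\rm I},f_{\rm II}).$$

The ratio of the second entry to the first is $1/2$ for $e_{\rm I}$ and $1/3$ for $e_{\rm II}$. So $\det(e_{\rm I},e_{\rm II})<0$.

For $f_{\rm II}$, this ratio is a positive constant. For $f_{\rm I}$, let $\nu$ solve $M(\nu,-t,2t)=0$, which forces $\nu<0$. The ratio is then
$$4\,\varphi(2t)/\varphi(-t)=4e^{-3t(t-2\nu)/2}\le4e^{-3t^2/2}.$$
Fix $t$ so large that $\det(f_{\rm I},f_{\rm II})>0$. Then $\det\Phi'(0)<0$ for large $N$.

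On the other hand, the two normals are linearly independent, so $s_1$ and $s_2$ can tend to infinity together inside $R$. Proposition 1 and its mirror image then give $\rho_i,\rho_i'\to0$. Hence $v_i\to1$ and $\det\Phi'\to1$.

An injective continuous map from a connected open subset of $\mathbb R^n$ to $\mathbb R^n$ has constant local degree. Its Jacobian determinant therefore cannot take both signs, and so $\Phi$ is not injective. Q.E.D.

## 6. Conclusions

For a box cut by one linear inequality, Theorems 1–3 locate two distinct thresholds for the dominance ratio, each up to an absolute constant. The fixed point is guaranteed to be unique up to order $n^{-1/2}$. The scheme is guaranteed to converge to it only up to order $n^{-1}$, and beyond that order it can fail from almost every starting point. By Theorem 4, no dominance condition guarantees uniqueness in high dimension once two arbitrary inequalities are allowed.

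These thresholds are worst-case statements over the region, and particular regions, such as the simplex, may tolerate larger ratios. We have not optimized the constants. The results concern uniqueness and convergence, and make no claim about the distance between the fixed point and the true mean.

## Appendix

*Proof of Proposition 1.* Let $X$ follow the truncated law, and put $Y=(X-\ell)/r$. Then $Y\ge0$ has mean $1$ and variance $v/r^2$. Its density is log-concave, with value $\rho\in(0,1)$ at $0$.

Its hazard rate is therefore nondecreasing (see [16] for this classical property). Writing $G(y)=\Pr(Y>y)$, we obtain
$$G(y+t)\le G(y)G(t),\qquad G(y)\le e^{-\rho y}.$$

(i) The first of these bounds gives $\int_y^\infty G\le G(y)$. Hence
$$\mathrm E\,Y^2=2\int_0^\infty\!\!\int_y^\infty G(t)\,dt\,dy\le2,$$
that is, $v\le r^2$.

(ii) For $y\le1$, the second bound gives $1-G(y)\ge\rho y/2$. Hence
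$$\frac v{r^2}\ge\mathrm E\,(1-Y)_+^2=2\int_0^1(1-y)(1-G(y))\,dy\ge\frac\rho6 .$$

(iii) Put $D(y)=e^{-\rho y}-G(y)$. Then $0\le D(y)\le e^{-\rho y}$ and $\int_0^\infty D=(1-\rho)/\rho$. By Hölder's inequality,
$$\int_0^\infty yD(y)\,dy\le\Big(\frac{1-\rho}\rho\Big)^{3/4}\Big(\frac{24}{\rho^5}\Big)^{1/4}=\frac\chi{\rho^2},\qquad\chi:=24^{1/4}(1-\rho)^{3/4}.$$
Thus $\mathrm E\,Y^2=2\int_0^\infty yG(y)\,dy\ge2(1-\chi)/\rho^2$. This implies $\mathrm E\,Y^2\ge2(1-\chi)$ when $\chi\le1$, and the same inequality is trivial when $\chi>1$. Therefore
$$1-v/r^2=2-\mathrm E\,Y^2\le2\chi\le5(1-\rho)^{3/4}.$$
Q.E.D.
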